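# AN AREA LAW FOR THE WORST-CASE COST OF HYPERPARAMETER TUNING IN SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning usually withholds data from training. We determine how much of this expense is unavoidable, in expected risk and in the worst case over learning algorithms, for prediction of binary labels. Suppose that one of $M$ configurations has excess risk at most $\epsilon(n)$ over some baseline at every sample size $n\le N$, where $\epsilon$ is a known nonincreasing curve. Raise a horizontal line above $\epsilon(N)$ until the area between the line and the curve is $2\ln M$, and call the rise $w$. For squared loss and for logarithmic loss (deviance), the minimax cost of tuning with $N$ samples is $(1+o(1))w$ as $M\to\infty$ and $w\to0$, uniformly in $N$ and in the curve. It is within an absolute constant factor of $\min\{1,w\}$ for all parameter values. For classification, a quadratic version of the law is asymptotically accurate to a factor $\sqrt{2/\pi}$. Classical progressive aggregation gives the upper bounds. The lower bounds use specially constructed learners and apply to every tuner, including one that reads the learners' code and reuses data freely.

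## 1 INTRODUCTION

A learning algorithm with $m$ hyperparameters, each restricted to a grid, is a family of $M=\exp(\Theta(m))$ algorithms. **Hyperparameter optimization (HPO)** must turn this family into one predictor, using the same data on which the algorithms are trained.

Anonymous (2026) compare the cost of this task in supervised learning (SL) and in online reinforcement learning (RL). They obtain a sample overhead of order $\log M$ in SL and of order $M$ in RL without data sharing. Their RL bound comes with a lower bound, but their SL bound does not. It splits the sample in half and turns a guarantee of order $\sqrt{C/N}$ into one of order $\sqrt{C\log M/N}$.

A smaller validation set improves this bound, and cross-validation suggests that one might need none. A tuner could train on nearly all $N$ points and still validate on all of them. If this worked for arbitrary learners, tuning would cost no more than aggregating $M$ fixed predictors. We therefore ask:

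*What is the smallest cost of HPO in SL when every way of reusing the data is allowed?*

The answer is set by an area. The hard instances in Section 3 contain a configuration that beats the trivial predictor by a small margin. Summed over all sample sizes up to $N$, this margin is nearly $2\ln M$, yet no tuner recovers more than a vanishing fraction of it. This matches the classical guarantee for aggregating experts, including its constant.

Section 4 draws two consequences for squared loss as $M\to\infty$.

- **Extra samples.** A tuner with $N_0+k$ samples, where $k\gg\ln M$, trails the best configuration trained on $N_0$ samples by $(2+o(1))\ln M/k$ in the worst case. This holds however large $N_0$ is.
- **The same samples.** For the guarantee $\sqrt{C/n}$, with $C\le N/4$ and $\ln M=o(\sqrt{CN})$, the best tuned guarantee is
$$\sqrt{C/N}+(\sqrt2+o(1))\,C^{1/4}N^{-3/4}\sqrt{\ln M}.$$
The lower bound holds even with noiseless labels and excess risk measured from the Bayes risk.

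## 2 RELATED WORK

Oracle inequalities for hold-out methods compare the output with learners trained on a reduced sample (Maillard et al., 2021). Kearns (1997) chooses the split by optimizing an upper bound. Our upper bounds combine expert aggregation (Vovk, 2001) with progressive mixing and validation (Blum et al., 1999; Yang, 2000; Audibert, 2009). We claim no novelty for this method.

For $M$ *fixed* predictors, the optimal aggregation rate under squared loss is $\ln M/N$ (Tsybakov, 2003). The sharp constant for online regret is also known (Haussler et al., 1998). Neither result shows that any data must be withheld from training. Indeed, affine estimators can be aggregated at the fixed-predictor rate without splitting (Bellec, 2018). In the two examples above, our lower bounds can be polynomially larger than $\ln M/N$.

The closest impossibility results concern evaluation. Luo & Barber (2024) limit the power of black-box tests that evaluate or compare algorithms. Nachum et al. (2025; 2026) prove lower bounds on the mean squared error of $k$-fold cross-validation. We bound the risk of the final predictor and place no restriction on the procedure that produces it.

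Our construction borrows several ideas. It uses noisy parity checks as in Sourlas (1989) and additive secret sharing as in Ito et al. (1987). Decatur et al. (1999) earlier spread a secret over training examples to separate notions of sample complexity. The sharp constant uses superposition codes (Joseph & Barron, 2012), dummy messages as in wiretap coding (Wyner, 1975), and the strong-converse argument of Wolfowitz (1957). We prove the versions that we need.

## 3 THE STATISTICAL COST OF HPO WITH UNRESTRICTED DATA REUSE

Features lie in a Euclidean space, labels in $\{-1,1\}$, and predictions in $[-1,1]$. We consider three losses $\Lambda$. The table also gives the loss $\Lambda_0$ of predicting $0$ and a function $G$ used below.

| Loss | $\Lambda(\hat y,y)$ | $\Lambda_0$ | $G(x)$ |
|---|---|---|---|
| squared | $(\hat y-y)^2$ | $1$ | $x$ |
| logarithmic (deviance) | $2\ln\frac{2}{1+\hat yy}$ | $2\ln2$ | $x$ |
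| classification | $(1-\hat yy)/2$ | $1/2$ | $4x^2$ |

The last loss is the error probability of a random sign with mean $\hat y$.

A learner $\mathcal A_\theta$ maps a sample to a predictor and may be randomized. Let $r_\theta(n,P)$ be its expected test loss after training on $n$ i.i.d. points from $P$. Throughout, $N\ge1$ and $M=|\Theta|\ge2$. A *curve* is a nonincreasing function $\epsilon:\{0,\dots,N\}\to[0,\infty]$ with $\epsilon(N)<\infty$.

**Definition 3.1 (Cost of HPO).** A distribution $P$ and a baseline $b\in\mathbb R$ are *admissible* for a family $(\mathcal A_\theta)_{\theta\in\Theta}$ if some $\theta$ satisfies
$$r_\theta(n,P)\le b+\epsilon(n)\qquad\text{for all }0\le n\le N.$$
The cost of HPO is
$$\mathrm{Cost}(\epsilon,M)=\sup_{(\mathcal A_\theta)}\ \inf_{\mathsf{HPO}}\ \sup_{(P,b)\text{ admissible}}\big\{r_{\mathsf{HPO}}(N,P)-b-\epsilon(N)\big\}.$$
The first supremum includes the choice of feature space. The infimum is over all learners, so the tuner may depend on the family and on $\epsilon$. We write $\mathrm{Cost}_0$ for the same quantity with $b$ fixed to $0$.

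Taking $b$ to be the best risk in a hypothesis class gives the usual optimality gap, here measured in expectation.

**Definition 3.2 (Area equation).** Let $\psi(j)=\epsilon(N-j)-\epsilon(N)$, the price of withholding $j$ points. The *level* $w=w(\epsilon,M)$ is the unique positive solution of
$$\sum_{j=0}^N G\big((w-\psi(j))_+\big)=2\ln M. \tag{1}$$
We write $d(j)=(w-\psi(j))_+$ for the depth of the curve below this level.

### 3.1 What Progressive Aggregation Achieves

Let $D_n$ denote the first $n$ data points.

> **Algorithm 1: Progressive aggregation**
>
> 1. Solve (1), and let $k$ be the number of $j$ with $d(j)>0$.
> 2. For $n=N-k+1,\dots,N$, give the $M$ predictors $\mathcal A_\theta(D_n)$ to an expert algorithm, which combines them into a predictor $h_n$. If $n<N$, update the expert algorithm on point $n+1$.
> 3. Return an average of the predictors $h_n$.

Appendix A specifies the expert algorithm and the averaging weights.

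**Theorem 3.3 (Upper bound).** *For each of the three losses, Algorithm 1 has risk at most $b+\epsilon(N)+w$ whenever $(P,b)$ is admissible. Hence $\mathrm{Cost}_0\le\mathrm{Cost}\le w$.*

Always predicting $0$ also gives $\mathrm{Cost}\le\Lambda_0$.

### 3.2 What No Tuner Can Avoid

Algorithm 1 never validates on the first $N-k+1$ points, which may be almost the whole sample. Our main result shows that, in the worst case, little is lost by this.

**Theorem 3.4 (Area law).**

*(a) For each of the three losses, every $N\ge1$, every $M\ge2$ and every curve,*
$$\mathrm{Cost}(\epsilon,M)\ge\min\{1,w\}/2000.$$

*(b) For every $\delta>0$ there are $M_0$ and $w_0>0$, depending only on $\delta$, such that $M\ge M_0$ and $w\le w_0$ imply*
$$\mathrm{Cost}(\epsilon,M)\ge\begin{cases}(1-\delta)\,w&\text{for squared and logarithmic loss},\\[2pt] (\sqrt{2/\pi}-\delta)\,w&\text{for classification}.\end{cases}$$

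The proof, in Appendices B–D, has two main steps.

The first step makes a large sample behave like a small validation set. We attach a noisy parity check to every set of $\ell$ points in a large population. A check can be read only when the features of all its points are present, and the right hyperparameter is needed to interpret it. Each check helps to predict $\ell$ different labels but gives only one piece of evidence about the hyperparameter. As a result, $N$ points are worth about $N/\ell$ validation points to any procedure.

The second step gives the hidden learning curve an arbitrary shape. We cut the region in (1) into horizontal layers and give each layer its own dummy message. The right configuration decodes that message at the sample size where the layer begins. To leading order, only the information arriving afterwards helps to identify the configuration. The layers together supply slightly less than the required $\ln M$ nats.

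In Theorem 3.4 the baseline need not be the Bayes risk. Under further conditions, both can be zero.

**Theorem 3.5 (Noiseless labels and zero baseline).** *Consider squared or logarithmic loss and a sequence of triples $(N,M,\epsilon)$ with*
$$M\to\infty,\qquad \epsilon(N)\le\tfrac12,\qquad w=o(\epsilon(N)),\qquad w\sqrt{N/\epsilon(N)}=o(\ln M).$$
*Then $\mathrm{Cost}_0(\epsilon,M)=(1-o(1))w$. The lower bound uses distributions in which the label is a function of the features.*

## 4 HPO-AWARE EVALUATION FOR SUPERVISED LEARNING

Anonymous (2026) propose metrics that charge an RL algorithm for its tuning. The area law supplies such a metric for SL.

**Definition 4.1 (Effective gap).** The *effective gap* of a family of $M$ learners with guarantee $\epsilon$ is $\epsilon(N)+w(\epsilon,M)$.

A tuner that knows $\epsilon$ attains this gap, and Section 3.2 limits any worst-case improvement. We compute it in two situations, with proofs in Appendix F.

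### 4.1 Use Case I: Collecting Extra Samples

**Corollary 4.2.** *Give the tuner $N=N_0+k$ samples and compare its risk with $\min_\theta r_\theta(N_0,P)$. For every $N_0$, the worst-case minimax difference obeys the bounds of Theorems 3.3 and 3.4 with*
$$w=\frac{2\ln M}{k+1}\quad\text{(squared or logarithmic loss)},\qquad w=\sqrt{\frac{\ln M}{2(k+1)}}\quad\text{(classification)}.$$

Neither expression involves $N_0$. Cross-validating on the training data therefore cannot improve the worst-case rate given by the extra points alone.

### 4.2 Use Case II: Tuning on the Training Sample

**Corollary 4.3.**

*(a) Let $\epsilon(n)=(C/n)^\gamma$ with $\gamma>0$ fixed. Suppose that $\epsilon(N)\le1/2$, $M\to\infty$ and $\ln M=o(N\epsilon(N))$. For squared and logarithmic loss, both $\mathrm{Cost}$ and $\mathrm{Cost}_0$ equal*
$$(2+o(1))\sqrt{\gamma\,\epsilon(N)\ln M/N}.$$

*(b) Let $\psi(j)=j/N$ and $\ln M=o(N)$. Then $\mathrm{Cost}=\Theta(\sqrt{\ln M/N})$ for squared and logarithmic loss, and $\mathrm{Cost}=\Theta((\ln M/N)^{1/3})$ for classification.*

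With $\gamma=1/2$, part (a) is the sharp form, in expectation and for a common guarantee, of Theorem 3.2 of Anonymous (2026). With $\gamma=1$, the optimal tuned gap is $\big(C+(2+o(1))\sqrt{C\ln M}\big)/N$.

The classification lower bounds also apply to online RL with unrestricted data sharing. Take a one-step MDP with two actions and reward $\mathbf 1\{\text{action}=y\}$. Every episode reveals the label, so any RL tuner is a tuner in the sense of Definition 3.1.

## 5 CONCLUSION AND DISCUSSION

Configurations in SL can share their training data. In the worst case, however, training and validation cannot usefully share it. For squared and logarithmic loss, with many configurations and a small level $w$, progressive aggregation over the window in (1) is optimal including its leading constant. The exact constant for classification remains open: asymptotically it lies between $\sqrt{2/\pi}$ and $1$. Appendix G lists the limitations of the construction.

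## A PROOF OF THEOREM 3.3

Add an independent point $N+1$ for the analysis only. Let $\hat\Lambda_n$ and $\Lambda_{\theta,n}$ be the losses of $h_n$ and $\mathcal A_\theta(D_n)$ on point $n+1$. Their expectations are the corresponding risks. Sums below run over the $k$ rounds of Algorithm 1. Write $d_n=d(N-n)$. The configuration that witnesses admissibility satisfies, in each round,
$$\mathbb E\Lambda_{\theta,n}+d_n\le b+\epsilon(N)+w. \tag{2}$$

**Squared and logarithmic loss.** We use the following standard fact. For $M$ experts and any sequence of predictions and outcomes in $[-1,1]$, the aggregating algorithm has cumulative squared loss at most $2\ln M$ above that of every expert (Vovk, 2001). For our logarithmic loss, the uniform Bayesian mixture has the same guarantee, because its likelihood is at least $1/M$ times that of every expert.

By (1), this gives $\sum_n\hat\Lambda_n\le\sum_n(\Lambda_{\theta,n}+d_n)$. Return the uniform average of the $h_n$, and apply convexity and (2).

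**Classification.** Let $h_n$ average the experts with weights proportional to $\exp(-4\sum_{n'<n}d_{n'}\Lambda_{\theta,n'})$. By Hoeffding's lemma, the logarithm of the total weight changes in round $n$ by at most $-4d_n\hat\Lambda_n+2d_n^2$. Hence
$$4\sum_nd_n\hat\Lambda_n\le4\sum_nd_n\Lambda_{\theta,n}+\ln M+2\sum_nd_n^2=4\sum_nd_n(\Lambda_{\theta,n}+d_n),$$
where the equality uses (1). Return the average of the $h_n$ with weights proportional to $d_n$, and apply (2). □

## B REDUCTION TO A GAUSSIAN EXPERIMENT

A *Gaussian experiment* is specified by a finite set $\mathcal V$, a map $\theta:\mathcal V\to\Theta$, vectors $\mu_v\in\mathbb R^D$ of common squared norm $s$, an integer $\ell\ge1$ and a number $\eta>0$. Put
$$\alpha_n=\eta^2\binom n\ell,\qquad \beta_n=\eta^2\binom n{\ell-1}=\alpha_{n+1}-\alpha_n.$$
Draw a uniform $v\in\mathcal V$, a uniform sign $Y$ and standard Gaussian vectors $\xi,\xi'$, all independently. At size $n$, the task is to predict $Y$ from
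$$U_n=\sqrt{\alpha_n}\,\mu_v+\xi,\qquad V_n=Y\sqrt{\beta_n}\,\mu_v+\xi'.$$

A *rule* is a possibly randomized prediction based on $(\theta(v),n,U_n,V_n)$ whose loss has a finite second moment. Let $\bar r_v(n)$ be its risk given $v$. Let $\bar R(n)$ be the Bayes risk for predicting from $(U_n,V_n)$ alone.

**Lemma B.1 (Simulation by i.i.d. data).** *Fix an experiment, a rule, $N$, $p\in(0,1]$ and $\kappa>0$, and let $K_n\sim\mathrm{Bin}(n,p)$. There are learners $(\mathcal A_\theta)_{\theta\in\Theta}$ with the following property. For every tuner, there are $v\in\mathcal V$ and a distribution $P$ with noiseless labels such that*
$$r_{\theta(v)}(n,P)\le p\,\mathbb E\bar r_v(K_n)+\kappa\quad(0\le n\le N),\qquad r_{\mathsf{HPO}}(N,P)\ge p\,\mathbb E\bar R(K_N)-\kappa.$$

*Proof.* **Step 1: A random distribution.** Let $Q$ be a large integer. Draw $v$ uniformly and draw independent uniform signs $f_1,\dots,f_Q$. Write $f_T=\prod_{i\in T}f_i$. For each $\ell$-element set $T\subseteq[Q]$, draw
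$$J_T=\eta f_T\mu_v+\xi_T$$
with independent standard Gaussian vectors $\xi_T$.

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. Independently for each $T$, draw shares $(z_{i,T})_{i\in T}$ in $[0,1)^D$, uniformly subject to
$$\sum_{i\in T}z_{i,T}=\Phi(J_T)\pmod 1.$$
All $\ell$ shares together determine $J_T$. Any proper subset of them is uniform and independent of $(v,f,J)$ and of the shares for other sets.

Set $x_i=(i,(z_{i,T})_{T\ni i})$. The distribution $P$ gives mass $p/Q$ to each $(x_i,f_i)$ and mass $1-p$ to a dummy point $(0,+1)$, which has index $0$.

**Step 2: The learners.** At the dummy point, predict $+1$ and incur no loss. At a test point $x_q$ with $q\ne0$, predict $0$ if some nonzero index repeats among the training and test points. Also predict $0$ on inputs that are not of the form above.

Otherwise, let $I$ be the set of nonzero training indices and put $K=|I|$. Recover $J_T$ for every $T\subseteq I\cup\{q\}$ and compute
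$$U=\binom K\ell^{-1/2}\sum_{T\subseteq I,\ |T|=\ell}f_TJ_T,\qquad V=\binom K{\ell-1}^{-1/2}\sum_{S\subseteq I,\ |S|=\ell-1}f_SJ_{S\cup\{q\}}.$$
If a sum has no terms, use a fresh standard Gaussian vector for that statistic. Learner $\theta$ applies the rule to $(\theta,K,U,V)$.

The two sums use disjoint collections of checks. For fixed distinct indices, $(v,f_q,U,V)$ therefore has exactly the law of $(v,Y,U_K,V_K)$.

**Step 3: Their learning curves concentrate.** Condition on $v$. Repeated nonzero indices have probability at most $(N+1)^2/Q$. Thus the mean of $r_{\theta(v)}(n,P)$ over the random $P$ tends to $p\,\mathbb E\bar r_v(K_n)$ as $Q\to\infty$.

This risk is a weighted average over tuples of $n+1$ indices. Each term depends only on the signs and checks inside its tuple, and its second moment is bounded independently of $Q$. Terms whose tuples share no nonzero index are independent. Two independent tuples share such an index with probability at most $(N+1)^2/Q$, so the variance tends to zero.

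Consequently, the event $\mathcal E$ that the first inequality of the lemma holds for all $n\le N$ has probability tending to one.

**Step 4: The tuner has no further information.** Fix the training and test indices, with $q\ne0$ and no repeated nonzero index. Shares for sets not contained in $I\cup\{q\}$ are independent noise. The remaining shares are a randomization of the checks $J_T$ with $T\subseteq I\cup\{q\}$.

As a function of $(v,f_q)$, the likelihood of these checks and the training labels is proportional to
$$\exp\big(\sqrt{\alpha_K}\,\langle\mu_v,U\rangle+f_q\sqrt{\beta_K}\,\langle\mu_v,V\rangle\big).$$
This is the likelihood in the Gaussian experiment. Any prediction therefore has expected loss at least $\bar R(K)$. Averaging over the indices gives
$$\mathbb E\,r_{\mathsf{HPO}}(N,P)\ge p\,\mathbb E\bar R(K_N)-o(1)$$
as $Q\to\infty$, uniformly over tuners.

For a bounded loss, the complement of $\mathcal E$ contributes $o(1)$ to this expectation, again uniformly. Some outcome in $\mathcal E$ thus satisfies the second inequality.

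For logarithmic loss, first multiply the tuner's predictions by $1-c$. This bounds its loss by $2\ln(2/c)$ and increases its risk by at most $-2\ln(1-c)$. Choose $c$ to make the increase less than $\kappa/2$, and then choose $Q$. □

We record some facts about the experiment. Let
$$\rho_n^2=\mathbb E\big[(\mathbb E[Y\mid U_n,V_n])^2\big].$$
Then
$$\bar R(n)\ge\Lambda_0-2\rho_n^2\quad\text{(squared, logarithmic)},\qquad \bar R(n)\ge\tfrac12-\tfrac12\rho_n\quad\text{(classification)}. \tag{3}$$
For squared loss, $\bar R(n)=1-\rho_n^2$. The logarithmic case follows from $\mathrm{KL}\le\chi^2$, and the classification case from Cauchy–Schwarz.

Our rules compute a score $Z$ and predict $\sigma(Z)$. Here $\sigma$ is clipping to $[-1,1]$ for squared loss, $\tanh$ for logarithmic loss, and the sign for classification, with $\sigma(0)=0$. For the first two losses,
$$\Lambda(\sigma(Z),Y)\le\Lambda_0-2YZ+Z^2, \tag{4}$$
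where the logarithmic case uses $2\ln\cosh Z\le Z^2$.

We will choose $\ell\le N+1$ and normalize $\eta$ so that $\beta_N=1$. Then
$$\alpha_N=\frac{N+1-\ell}{\ell},\qquad 1-\frac{j(\ell-1)}N\le\beta_{N-j}\le1. \tag{5}$$
The second statement holds because $\beta_{N-j}$ is the probability that a random $(\ell-1)$-element subset of $[N]$ avoids $j$ given elements.

**Lemma B.2.** *For every $n$, $\rho_n^2\le s\beta_n$. If $\beta_N=1$ and $v'$ is a conditionally independent draw from the posterior of $v$ given $U_N$, then*
$$\rho_N^2\le e^{s/2}\,\mathbb E\sinh\langle\mu_v,\mu_{v'}\rangle.$$

*Proof.* Jensen's and Pinsker's inequalities give $\rho_n^2\le2I(Y;V_n\mid v)$. This mutual information is at most the average divergence of $\mathcal N(Y\sqrt{\beta_n}\mu_v,I)$ from $\mathcal N(0,I)$, which is $s\beta_n/2$.

For the second claim, condition on $U_N$ and let $\pi$ be the posterior of $\mu_v$. Given $Y=\pm1$, the vector $V_N$ has density
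$$q_\pm(z)=\phi(z)\,e^{-s/2}\,\mathbb E_{\mu\sim\pi}e^{\pm\langle\mu,z\rangle},$$
where $\phi$ is the standard Gaussian density. Since $\cosh\ge1$, the conditional second moment of $\mathbb E[Y\mid U_N,V_N]$ is
$$\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le e^{-s/2}\int\phi(z)\big(\mathbb E_{\mu\sim\pi}\sinh\langle\mu,z\rangle\big)^2dz.$$
Expand the square and use
$$\int\phi(z)\sinh\langle\mu,z\rangle\sinh\langle\mu',z\rangle\,dz=e^s\sinh\langle\mu,\mu'\rangle.$$
Averaging over $U_N$ completes the proof. □

## C HIDING A LEARNING CURVE

**Proposition C.1.** *Let $\delta=1/L$ for an integer $L\ge20$, and let $M$ be sufficiently large in terms of $\delta$ alone. Let $g:\{0,\dots,N\}\to[0,\delta]$ be nonincreasing, with $g_0:=g(0)>0$ and $\sum_jg(j)\le2\ln M$. Put $k_0=2\ln M/g_0$. There are an experiment and a rule with the following properties.*

*(i) For all $v$ and $0\le j\le N$,*
$$\bar r_v(N-j)\le\begin{cases}\Lambda_0-g(j)+7\delta g_0&\text{(squared, logarithmic)},\\[2pt] \frac12-\sqrt{g(j)/(2\pi)}+\sqrt{\delta g_0}&\text{(classification)}.\end{cases}$$
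*For $n>N$, $\bar r_v(n)=\bar r_v(N)$.*

*(ii) For $n\le N$, $\rho_n^2\le\delta g_0$. For $n>N$, $\rho_n^2\le g_0e^{(n-N)/k_0}$.*

*Proof.* **Step 1: Layers.** For $i\in[L]$, let
$$k_i=|\{j:g(j)\ge i\delta g_0\}|,\qquad n_i=N+1-k_i\in\{0,\dots,N\}.$$
Then $\delta g_0\sum_ik_i\le2\ln M$, and in particular $k_1\le k_0/\delta$.

Take $\ell=\lceil\delta^2(N+1)/(2k_0)\rceil\le N+1$ and normalize so that $\beta_N=1$. By (5),
$$\alpha_N\le2k_0/\delta^2,\qquad \beta_{N-j}\ge1-\delta\quad\text{for }j<k_1. \tag{6}$$
Set
$$u=(1-\delta)\delta g_0,\qquad \Delta=\tfrac12\delta^2\ln M,\qquad M_i=\big\lceil\exp(u\alpha_{n_i}/2-\Delta)\big\rceil.$$
Let $\mathcal V=\Theta\times[M_1]\times\dots\times[M_L]$. For $v=(\theta,c_1,\dots,c_L)$, put $\theta(v)=\theta$ and
$$\mu_v=\sqrt u\,\sum_{i=1}^Le_{i,\theta,c_i},$$
where the vectors $e_{i,\theta,c}$ form an orthonormal basis. Thus $s=(1-\delta)g_0$, and signals with different $\theta$ are orthogonal.

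Write $\zeta=2M^{-\delta^5/128}$. We take $M$ large enough that $2(L+1)\zeta\le\delta$.

**Step 2: Knowing $\theta$ allows decoding.** For $n_i\le n\le N$, let $\hat c_i$ maximize the coordinate $(U_n)_{i,\theta,c}$ over $c$. We claim that $\Pr(\hat c_i\ne c_i\mid v)\le\zeta$. This is trivial if $M_i=1$.

Otherwise put $E=u\alpha_n$. Then $0<E\le4\ln M/\delta$ by (6), and $M_i-1\le e^{E/2-\Delta}$. Consider
$$\lambda_c=\exp\big(\sqrt E\,(U_n)_{i,\theta,c}-E/2\big).$$
For each wrong $c$ it has mean one, while $\ln\lambda_{c_i}\sim\mathcal N(E/2,E)$. Compare all the $\lambda_c$ with the threshold $e^{E/2-\Delta/2}$. A Gaussian tail bound, Markov's inequality and a union bound give
$$\Pr(\hat c_i\ne c_i\mid v)\le e^{-\Delta^2/(8E)}+e^{-\Delta/2}\le\zeta.$$

**Step 3: The rule.** At size $n=N-j$, the layers with $n_i\le n$ are the first $L_j=\lfloor g(j)/(\delta g_0)\rfloor$. Use the score
$$Z=\sqrt u\sum_{i\le L_j}(V_n)_{i,\theta,\hat c_i}.$$
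Put $s_j=uL_j$, so that $g(j)-2\delta g_0\le s_j\le g_0\le\delta$. If $L_j=0$, then $Z=0$ and (i) is immediate.

Otherwise, given $(v,U_n)$, we have $YZ\sim\mathcal N(\nu,s_j)$ for some $\nu\in[0,s_j]$. By Step 2 and (6), $\nu\ge(1-\delta)s_j$ with probability at least $1-\delta$.

For squared and logarithmic loss, (4) gives
$$\bar r_v(n)\le\Lambda_0-2(1-\delta)^2s_j+s_j+s_j^2\le\Lambda_0-(1-5\delta)s_j\le\Lambda_0-g(j)+7\delta g_0.$$

For classification, use $\Phi(x)-\frac12\ge xe^{-x^2/2}/\sqrt{2\pi}$ for $x\ge0$ to obtain
$$\tfrac12-\bar r_v(n)\ge(1-3\delta)\sqrt{\frac{s_j}{2\pi}}\ge\sqrt{\frac{g(j)}{2\pi}}-(3\delta+\sqrt{2\delta})\sqrt{\frac{g_0}{2\pi}}.$$
The last term is at most $\sqrt{\delta g_0}$ because $\delta\le1/20$.

Since $\alpha_n$ and $\beta_n$ are nondecreasing, a smaller size can be simulated from a larger one by rescaling and adding noise. For $n>N$, the rule simulates size $N$. This proves (i) and also shows that $\rho_n$ is nondecreasing.

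**Step 4: Without $\theta$, there are too many messages.** We have $\alpha_N-\alpha_{n_i}=\sum_{n=n_i}^{N-1}\beta_n\le k_i$. Put $E^*=s\alpha_N$, which is at most $4\ln M/\delta^2$. Then
$$\ln|\mathcal V|\ge\ln M+\frac{E^*}2-\frac u2\sum_ik_i-L\Delta\ge\frac{E^*}2+\frac\delta2\ln M. \tag{7}$$

Let $\lambda_v$ be the density of $U_N$ given $v$ with respect to the standard Gaussian law. Given $v$, its logarithm has law $\mathcal N(E^*/2,E^*)$. For any randomized estimator $\hat v(U_N)$ and any $t>0$, a change of measure gives
$$\Pr(\hat v=v,\ \lambda_v\le t)\le t/|\mathcal V|.$$
Take $t=e^{E^*/2}M^{\delta/4}$. By (7) and a Gaussian tail bound,
$$\Pr(\hat v=v)\le M^{-\delta/4}+M^{-\delta^4/128}\le\zeta. \tag{8}$$

Now draw $v'$ from the posterior given $U_N$. Guess the configuration $\theta(v')$, and decode all layers as in Step 2 using this guess. If the guess is right and the $L$ decoders for the true $\theta$ succeed, this procedure recovers $v$. By (8),
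$$\Pr(\theta(v')=\theta(v))\le(L+1)\zeta.$$
Lemma B.2 and orthogonality give
$$\rho_N^2\le e^{s/2}\sinh(s)\,(L+1)\zeta\le2s(L+1)\zeta\le\delta g_0.$$
Monotonicity extends this to $n\le N$.

Finally, for $n\ge N$,
$$\frac{\beta_{n+1}}{\beta_n}=1+\frac{\ell-1}{n+2-\ell}\le1+\frac{\delta^2}{k_0}\le e^{1/k_0}.$$
The bound $\rho_n^2\le s\beta_n$ completes (ii). □

## D PROOF OF THEOREM 3.4

Both parts apply Lemma B.1 with $p=1$.

**Part (a).** Put $W=\min\{1,w\}$ and $m=\lfloor\log_2M\rfloor$. Let $k$ be the largest $j\le N$ with $\psi(j)\le W/2$. By (1),
$$(k+1)\,G(W/2)\le2\ln M\le3m.$$
Take $s=G(W/2)/400\le1/400$, $\mathcal V=\{-1,1\}^m$ and $\mu_v=\sqrt{s/m}\,v$. Let $\theta(\cdot)$ be injective, with unused configurations predicting $0$. Take $\ell=1+\lfloor N/(2k+1)\rfloor$ and $\beta_N=1$. By (5), $\beta_{N-j}\ge1/2$ for $j\le k$, and
$$\tau:=\alpha_Ns/m\le2(k+1)s/m\le0.015.$$

The posterior mean of the coordinate $v_i$ is $\tanh(\sqrt\tau\,(U_N)_i)$, whose second moment is at most $\tau(1+\tau)$. Since $\sinh x\le x+|x|^3/5$ on $[-1,1]$, Lemma B.2 gives
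$$\rho_N^2\le e^{s/2}\big(s\tau(1+\tau)+s^3/5\big)\le0.016\,s.$$

At size $N-j$ with $j\le k$, the rule uses $Z=\langle\mu_v,V_{N-j}\rangle/\sqrt2$. Then $YZ$ is Gaussian with variance $s/2$ and mean in $[s/2,s/\sqrt2]$. The risk is at most $\Lambda_0-\Gamma$, where:

- $\Gamma=0.49s$ for squared and logarithmic loss, by (4);
- $\Gamma=0.28\sqrt s$ for classification, since $\Phi(\sqrt{s/2})-\frac12\ge0.28\sqrt s$.

For $j>k$ the rule predicts $0$, and there $\psi(j)>W/2\ge\Gamma$. Thus $\bar r_v(N-j)\le\Lambda_0-\Gamma+\psi(j)$ for every $j$.

The distributions of Lemma B.1 are therefore admissible with $b+\epsilon(N)=\Lambda_0-\Gamma+\kappa$. Apply (3) and let $\kappa\to0$. For squared and logarithmic loss, the cost is at least $0.458s=0.458W/800$. For classification, it is at least $0.21\sqrt s=0.21W/20$. Both exceed $W/2000$.

**Part (b).** It suffices to treat $\delta=1/L$ as in Proposition C.1 and then rescale $\delta$. Take $g(j)=G(d(j))$. By (1), the proposition applies once $M$ is large and $G(w)\le\delta$.

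For squared and logarithmic loss, take $\kappa=\delta w$. Since $d(j)\ge w-\psi(j)$, Lemma B.1 and (3) give
$$r_{\theta(v)}(N-j,P)\le\Lambda_0-(1-8\delta)w+\psi(j),\qquad r_{\mathsf{HPO}}(N,P)\ge\Lambda_0-3\delta w.$$
Choosing $b+\epsilon(N)=\Lambda_0-(1-8\delta)w$ shows that $\mathrm{Cost}\ge(1-11\delta)w$.

For classification, $g_0=4w^2$ and
$$\sqrt{g(j)/(2\pi)}=\sqrt{2/\pi}\,d(j)\ge\sqrt{2/\pi}\,w-\psi(j).$$
With $\kappa=\sqrt\delta\,w$, we obtain
$$r_{\theta(v)}(N-j,P)\le\tfrac12-\big(\sqrt{2/\pi}-3\sqrt\delta\big)w+\psi(j),\qquad r_{\mathsf{HPO}}(N,P)\ge\tfrac12-2\sqrt\delta\,w.$$
Hence $\mathrm{Cost}\ge(\sqrt{2/\pi}-5\sqrt\delta)w$. □

## E PROOF OF THEOREM 3.5

The upper bound is Theorem 3.3. For the lower bound, we place the hard instance on a region of mass $p$.

**Step 1: Rescaling the curve.** Fix $\delta=1/L$ with $L\ge20$, and define
$$p=\frac{\epsilon(N)+(1-10\delta)w}{\Lambda_0},\qquad t=\big\lceil\sqrt{pN}/\delta\big\rceil,\qquad N'=\lceil pN\rceil+t.$$
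All claims below hold sufficiently far along the sequence. We have $\epsilon(N)/2\le p\le1$, so
$$w/p\to0,\qquad w\sqrt{N/p}=o(\ln M). \tag{9}$$
Also $pN\to\infty$, because $(N+1)w\ge2\ln M$ by (1).

Extend $d$ to the real line by setting $d(x)=d(\lfloor x\rfloor)$ on $[0,N+1)$, $d(x)=w$ for $x<0$, and $d(x)=0$ for $x\ge N+1$. Then $d$ is nonincreasing and $\int_0^\infty d=2\ln M$. Define
$$g(i)=\frac{1-\delta}p\;d\Big(\frac{i-3t}p\Big),\qquad0\le i\le N'.$$
By (9), $g_0=(1-\delta)w/p\le\delta$ and
$$\sum_ig(i)\le(1-\delta)\Big(\frac{(3t+1)w}p+2\ln M\Big)\le2\ln M.$$
Apply Proposition C.1 with $N'$ in place of $N$. Then apply Lemma B.1 with $N$, $p$ and $\kappa=\delta w$.

**Step 2: The right configuration meets its guarantee.** Let $n=N-j$. By Chebyshev's inequality, $K_n\ge pn-t$ with probability at least $1-\delta^2$. On this event, $(N'-K_n)_+\le pj+3t$, and hence
$$p\,g\big((N'-K_n)_+\big)\ge(1-\delta)\,d(j).$$
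Using $pg_0\le w$, Proposition C.1(i) yields
$$r_{\theta(v)}(n,P)\le p\Lambda_0-(1-\delta^2)(1-\delta)d(j)+8\delta w\le\epsilon(N)+w-d(j)\le\epsilon(n).$$
So $(P,0)$ is admissible.

**Step 3: The tuner gains little.** Put $z=1/\sqrt{pN}\le1$. By (9), $z\ge1/k_0$, where $k_0=2\ln M/g_0$. The binomial moment generating function gives $\mathbb Ee^{z(K_N-pN)}\le e^{pNz^2}=e$. Therefore
$$\mathbb E\big[\mathbf 1\{K_N>N'\}\,e^{(K_N-N')/k_0}\big]\le\mathbb Ee^{z(K_N-N')}\le e^{1-1/\delta}\le\delta.$$
By Proposition C.1(ii), $\mathbb E\rho_{K_N}^2\le2\delta g_0$. Lemma B.1 and (3) now give
$$r_{\mathsf{HPO}}(N,P)\ge p\Lambda_0-5\delta w=\epsilon(N)+(1-15\delta)w.$$
Since $\delta$ can be arbitrarily small, the theorem follows. □

## F PROOFS OF COROLLARIES 4.2 AND 4.3

**Corollary 4.2.** Take $\epsilon(n)=0$ for $n\ge N_0$ and $\epsilon(n)=\infty$ otherwise. Equation (1) becomes $(k+1)G(w)=2\ln M$. Admissibility implies $\min_\theta r_\theta(N_0,P)\le b$, so the lower bounds carry over. For the upper bound, make each learner discard all but its first $N_0$ points. Then $b=\min_\theta r_\theta(N_0,P)$ is admissible whenever it is finite. □

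**Corollary 4.3.** For (a), put $\lambda=\gamma\epsilon(N)/N$. Convexity gives $\psi(j)\ge\lambda j$, and $\psi(j)=(1+o(1))\lambda j$ uniformly on any range $j=o(N)$.

For fixed $c>0$, consider the trial level $w_c=2c\sqrt{\lambda\ln M}$. It satisfies $w_c/\lambda\to\infty$ and $w_c/\lambda=o(N)$. The area at this level is therefore
$$(1+o(1))\frac{w_c^2}{2\lambda}=(c^2+o(1))\,2\ln M.$$
Hence $w\sim2\sqrt{\lambda\ln M}$. It follows that $w=o(\epsilon(N))$ and $w\sqrt{N/\epsilon(N)}\sim2\sqrt{\gamma\ln M}=o(\ln M)$. Theorems 3.3 and 3.5 give the claim.

For (b), the same calculation with $\lambda=1/N$ gives $w\sim2\sqrt{\ln M/N}$ for squared and logarithmic loss. For classification, the left side of (1) is asymptotic to $4Nw^3/3$, so $w\sim(3\ln M/(2N))^{1/3}$. Apply Theorems 3.3 and 3.4(a). □

## G SCOPE AND LIMITATIONS

The lower bounds are worst-case over families of learners. The hard family depends on $N$, $M$ and $\epsilon$, uses very high-dimensional features, and is not computationally efficient in general. Cross-validation may do much better for particular learners.

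The upper bound assumes a known curve that at least one configuration satisfies. We do not address adaptation to an unknown curve, and all guarantees concern expected risk.

The sharp constant is proved for squared and logarithmic loss as $M\to\infty$ and $w\to0$. A baseline equal to the Bayes risk is covered only under the hypotheses of Theorem 3.5, which do not include classification.
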